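# Trust Imperfect Critics: Generatorless WGANs with Global Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trust the Critics (TTC) algorithm of Milne, Bilocq and Nachman moves a source distribution towards a target by gradient steps on a sequence of Wasserstein GAN critics. Its convergence guarantee requires exact Kantorovich potentials, and it expires when the first samples overshoot their destinations. We show that Gaussian noise removes both restrictions. For every target supported in a set of diameter $R$ in $\mathbb R^d$, a noisy form of TTC converges geometrically in the Wasserstein-1 distance, down to an explicit error floor. The only assumption on the 1-Lipschitz critics is that each attains the dual objective to within $\delta$. Up to logarithms, accuracy $\alpha$ is reached with $dR^2/\alpha^2$ critics as soon as $\delta\lesssim\alpha^2/(dR)$. A matching lower bound shows that this tolerance is optimal for the algorithm in the small-step regime. We also obtain polynomial guarantees for plain Langevin updates, and for critics trained with a gradient penalty on a finite data set. The main tool is a Polyak–Łojasiewicz type inequality for the Wasserstein-1 distance plus entropy, whose rate does not depend on the dimension, the temperature or the shape of the target.

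## 1. Introduction

A Wasserstein GAN (WGAN) [4] compares a generated distribution $\mu$ with a data distribution $\nu$ by training a critic $u$ on the problem

$$W_1(\mu,\nu)=\sup_{u\ 1\text{-Lipschitz}}\int u\,d(\mu-\nu).\tag{1}$$

A maximizer is called a Kantorovich potential. Milne, Bilocq and Nachman [22] proposed to discard the generator and let the critics move the samples. Their algorithm, TTC, is

$$\mu_{n+1}=(I-\eta_n\nabla u_n)_\#\mu_n,\tag{2}$$

where $u_n$ is trained on the pair $(\mu_n,\nu)$. They proved that $W_1(\mu_n,\nu)$ decays geometrically as long as $\eta_n$ is shorter than every transport distance.

This leaves two gaps, both acknowledged in [22]. First, the guarantee ends when any positive amount of mass reaches its destination, which can happen while $\mu_n$ is still far from $\nu$. Second, it assumes that each $u_n$ is an exact potential. Training can at best make the *value* in (1) nearly optimal, whereas the algorithm uses the critic's *gradient*.

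Behind these gaps is a basic question about WGANs: is the ability to nearly solve (1) enough to generate the data in a polynomial number of gradient steps? For diffusion models, the corresponding question has a positive answer for essentially arbitrary data [6]. For critic descent there are two obstacles. The functional $W_1(\cdot,\nu)$ is neither smooth nor convex along the motion of the samples. Moreover, the usual remedy of adding noise comes with general convergence bounds that are exponentially slow at low temperature.

We give a positive answer. Our contributions are the following.

1. We prove that TTC with Langevin noise and instance noise obeys a geometric convergence bound at every iteration, for every compactly supported target and arbitrary nearly optimal critics (Theorem 1). Accuracy $\alpha$ takes $\tilde O(dR^2/\alpha^2)$ critics, where $\tilde O$ hides logarithms. When the noise, step size and critic error decrease on a schedule, the iterates converge to $\nu$ at the rate $\tilde O(R\sqrt{d/n})$ (Corollary 1).
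2. We show that Langevin noise alone suffices, with $\tilde O(dR^3/\alpha^3)$ critics (Theorem 2).
3. We show that the critic accuracy required in Corollary 1, and the linear dependence of its step count on $d$, are necessary for these schemes with small steps, up to logarithms (Theorem 3).
4. We extend the guarantee to the gradient penalty objective used to train TTC, for a finite data set and a polynomially large penalty coefficient (Theorem 4).

Section 2 reviews earlier work, and Section 3 explains why (2) has to be modified. Section 4 presents the algorithm and its guarantees. Section 5 treats the gradient penalty, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2. Related work

Generation by following discriminator gradients has a substantial history [11, 18, 19, 25], and noise already appears in the method of [19]. The closest theoretical results are those of [22] and its sequel [23]. The sequel shows that one exact step decreases $W_1$ if more than half of the mass does not overshoot. Malik and Huang [21] study (2) with vanishing step size and obtain a subsequential limit curve, but they do not show that it approaches $\nu$. Convergence with exact discriminators is known for the flows of the Jensen–Shannon divergence [16] and of the squared Wasserstein-2 distance [15]. We know of no earlier global guarantee for Wasserstein-1 critic descent that covers arbitrary targets or critics that are only nearly optimal in value.

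With noise, TTC becomes a discretized mean-field Langevin dynamics. The general theory [7, 26] assumes a smooth objective and gives a rate governed by a log-Sobolev constant, which typically deteriorates exponentially as the temperature falls. The annealing schedule of [7] is accordingly logarithmic. The explicit constants in the more recent work [8] also deteriorate exponentially with the dimension and the inverse temperature. We use no log-Sobolev inequality. Instead we accept an additive error comparable to the bias that the noise causes anyway, and obtain a rate that does not depend on the temperature.

Several of our tools are borrowed. Instance noise comes from [3, 28], and gradients are evaluated at noisy locations in the MMD flow of [2]. Using a Moreau envelope as a Lyapunov function for a subgradient method is due to Davis and Drusvyatskiy [9]. We take this envelope in Wasserstein space, using the variational step of [17], and combine it with the splitting analysis of Langevin Monte Carlo in [10]. The cell structure of semi-discrete $L^1$ transport is described in [13], and Santambrogio [27] contracted these cells towards their atoms to estimate transport densities. Our exponential reweighting resembles the perturbation argument of Holley and Stroock [14]. The new ingredient is Proposition 1, together with the observation that it can be applied at the proximal point. The trained critics therefore need no transport structure of their own.

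## 3. Stalling under imperfect critics

For a 1-Lipschitz function $u$ on $\mathbb R^d$, define the *duality gap*

$$\operatorname{gap}(u;\mu)=W_1(\mu,\nu)-\int u\,d(\mu-\nu)\ \ge 0.$$

No positive bound on the gap makes (2) reliable. Let $\mu$ be supported in an open ball of radius $\delta/2$, and let $u$ be a Kantorovich potential for $(\mu,\nu)$. On that ball, $u$ takes values in some interval $(t,t+\delta)$. The function

$$w=u-\min\{(u-t)_+,\delta\}$$

is 1-Lipschitz and satisfies $0\le u-w\le\delta$, so its gap is at most $\delta$. It is also constant on the ball. With this critic, (2) never moves $\mu$, whatever the step sizes and however distant the target.

Noise lets samples leave such plateaus. The difficulty is that the critics may create new plateaus and wells at every step, and we have no control over where they appear.

## 4. The noisy TTC algorithm

### 4.1. Background on $L^1$ optimal transport

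Throughout, $\Omega\subset\mathbb R^d$ is compact and convex with diameter at most $R$, and $\nu$ is any probability measure on $\Omega$. We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, and $\gamma_r$ for the Gaussian $N(0,r^2I)$ and its density. The letters $c$ and $C$ denote positive absolute constants.

We need one geometric fact, which concerns the map sending a point to the last atom on its transport ray.

**Lemma 1.** *Suppose that $\nu$ has finite support, that $\tilde\mu\in\mathcal P_2$ has a positive density, and that $u$ is a Kantorovich potential for $(\tilde\mu,\nu)$. There is a Borel map $\Theta:\mathbb R^d\to\operatorname{spt}\nu$ such that*

1. *$(x-\Theta(x))\cdot\nabla u(x)=|x-\Theta(x)|$ for almost every $x$;*
2. *$W_1(\tilde\mu,\nu)\le\int|x-\Theta(x)|\,d\tilde\mu$;*
3. *$\operatorname{div}\Theta\ge0$, in the sense that $\int\Theta\cdot\nabla f\,dx\le0$ for every nonnegative $f\in W^{1,1}(\mathbb R^d)$.*

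None of our estimates depends on the number of atoms, so general targets will follow by approximation.

### 4.2. The algorithm

Fix a step size $\eta>0$, a temperature $\varepsilon>0$ and an instance noise level $r\ge0$. Noise can carry samples out of $\Omega$, so we include a soft projection. With $\Pi$ the projection onto $\Omega$, set

$$s(y)=\operatorname{dist}(y,\Omega),\qquad V=\frac{s^2}{2R},\qquad S(y)=\frac{Ry+\eta\,\Pi(y)}{R+\eta}.$$

The map $S$ is the identity on $\Omega$. The source $\mu$ may be any probability measure with $\int s^2\,d\mu\le5R^2$, and in particular any probability measure on $\Omega$.

**Algorithm 1 (noisy TTC).** Let $Y_0\sim\mu$, and let $Z_n,Z_n'$ be independent standard Gaussian vectors. For $n=0,1,\dots$:

1. Set $X_n=Y_n+rZ_n'$, and let $\mu_n$ be its law.
2. Train a critic $u_n$ on the pair $(\mu_n,\nu)$.
3. Set
$$Y_{n+1}=S\big(Y_n-\eta\nabla u_n(X_n)\big)+\sqrt{2\varepsilon\eta}\,Z_n.\tag{3}$$

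We put $\nabla u_n=0$ where $u_n$ is not differentiable. As in [22], a sample of $\mu_n$ is obtained by passing a fresh source sample through the stored critics. If training is random, our statements hold conditionally on those critics.

### 4.3. Convergence results

Write $\bar u=u*\gamma_r$, and measure progress by

$$K(\rho)=W_1(\rho,\nu)+\int V\,d\rho.$$

Our first result says that a distribution which is nearly stationary for the noisy dynamics must be close to the target.

**Proposition 1.** *Let $\nu$ have finite support, let $0<r\le\varepsilon$ and $\rho\in\mathcal P_2$, and let $u$ be a Kantorovich potential for $(\rho*\gamma_r,\nu)$. Suppose that $J\ge0$ satisfies*

$$\int\big(b\cdot\nabla(\bar u+V)-\varepsilon\operatorname{div}b\big)\,d\rho\le\sqrt J\,\|b\|_{L^2(\rho)}\tag{4}$$

*for all $b\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Then*

$$K(\rho)\le11RJ+46\,d\varepsilon+Re^{-\varepsilon^2/2r^2}.$$

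For smooth positive $\rho$, the best $J$ is $\int|\nabla(\bar u+V+\varepsilon\log\rho)|^2d\rho$, the rate at which free energy is dissipated.

The idea is easiest to see without $r$ and $V$. Test (4) with $b=x-\Theta(x)$. By Lemma 1, $b\cdot\nabla u=|b|$ and $\operatorname{div}b\le d$. If $|b|\le R$, then $A=\int|b|\,d\rho$ satisfies $A-d\varepsilon\le\sqrt{JRA}$, and so $W_1\le A\le RJ+2d\varepsilon$. The ridges of $u$, which would make Langevin sampling from one fixed critic slow, enter this calculation with a favourable sign.

We now state the main theorem. Put $\Lambda=\log(eR/\eta)$.

**Theorem 1.** *Let $0<\eta\le r\le\varepsilon\le R/d$. Suppose that each critic in Algorithm 1 is 1-Lipschitz, with $\operatorname{gap}(u_n;\mu_n)\le\delta$. Then for every $n\ge0$,*

$$W_1(\mu_n,\nu)\le C\Big(Re^{-cn\eta/R}+d\varepsilon\Lambda+R\,\frac{\delta+\eta}{r}+Re^{-\varepsilon^2/2r^2}\Big).\tag{5}$$

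The target may be atomic, supported on a manifold, or made of widely separated modes. The critics may be chosen adversarially, and consecutive critics need not be related.

The proof also covers updates that are misaligned with the critic's gradient, the phenomenon that motivated [22]. If the mean update differs from $\nabla\bar u_n$ by $\beta$ in $L^2$, and the update has bounded second moment, the floor rises by $CR\beta^2$. See Proposition 2 in the appendix.

**Corollary 1.** *Given $\alpha\in(0,R]$, let $\Gamma=\log(edR/\alpha)$ and choose*

$$\varepsilon=\frac{\alpha}{d\Gamma},\qquad r=\frac{\varepsilon}{\sqrt{2\Gamma}},\qquad \eta=\delta=\frac{\alpha^2}{\sqrt2\,dR\,\Gamma^{3/2}}.$$

*Then $W_1(\mu_n,\nu)\le C\alpha$ for all $n\ge N_\alpha:=\lceil C\,d(R/\alpha)^2\,\Gamma^{5/2}\rceil$.*

*If these parameters are used for $N_\alpha$ steps with $\alpha=R,R/2,R/4,\dots$ in turn, then for all $n\ge1$,*

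$$W_1(\mu_n,\nu)\le CR\sqrt{d/n}\,\log^{5/4}(edn).$$

Instance noise can be dropped at a polynomial cost. When $r=0$, the update inside $\Omega$ is exactly the TTC step followed by Gaussian noise.

**Theorem 2.** *Let $r=0$ and $\delta+\eta\le\varepsilon\le R/d$. Suppose that each critic is 1-Lipschitz, with $\operatorname{gap}(u_n;\mu_n)\le\delta$. Then for every $n\ge0$,*

$$W_1(\mu_n,\nu)\le C\Big(Re^{-cn\eta/R}+d\varepsilon\Lambda+R\sqrt{(\delta+\eta)/\varepsilon}\Big).$$

Taking $\varepsilon=\alpha/(d\Gamma)$ and $\eta=\delta=\varepsilon\alpha^2/(2R^2)$ gives accuracy $C\alpha$ with $\tilde O(dR^3/\alpha^3)$ critics.

One might hope that a gap of order $\alpha$ would suffice. It does not, even when the target is a single point.

**Theorem 3.** *Let $\Omega$ be the ball of radius $R/2$ about the origin, and let $\nu$ be the point mass at the origin. Let $0\le r\le\varepsilon\le R/d$ and $0<\eta\le\varepsilon/200$. Let $N\ge1$ and $\alpha\in(0,R]$, put $M=\log(eNR/\alpha)$, and assume $\alpha M\le cR$.*

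*Suppose that Algorithm 1 achieves $W_1(\mu_N,\nu)\le\alpha$ for every source on $\Omega$ and every sequence of 1-Lipschitz critics with gaps at most $\delta$. Then*

$$N\ge\frac{dR}{3\alpha}\qquad\text{and}\qquad\delta\le CM\,\frac{\alpha^2}{dR}.$$

The mechanism is a trade-off. Accuracy $\alpha$ forces the temperature down to order $\alpha/d$. At that temperature, a critic can hold a fraction $\alpha/R$ of the mass in a distant well of depth about $\alpha/d$, and this costs it only about $\alpha^2/(dR)$ in objective value. Together with Corollary 1, this identifies $\sqrt{dR\delta}$, up to logarithms, as the best accuracy that the small-step algorithm can guarantee in polynomially many steps.

## 5. Critics trained with a gradient penalty

In [22] the Lipschitz constraint is replaced by the one-sided form of the penalty of [12]. The critic is trained to maximize

$$\mathcal G_n(u)=\int u\,d(\mu_n-\nu)-\lambda\operatorname{pen}_n(u),$$

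$$\operatorname{pen}_n(u)=\int_0^1\!\!\iint\big(|\nabla u((1-t)x+ty)|-1\big)_+^2\,d\mu_n(x)\,d\nu(y)\,dt.$$

Its maximizers solve a congested transport problem and need not be Kantorovich potentials [24]. The authors of [22] ask how far their analysis applies to such critics. For the noisy algorithm and a finite training set, we have the following answer.

**Theorem 4.** *Let $\nu$ be uniform on $m$ points of $\Omega$, and let $0<\eta\le r\le\varepsilon\le R/d$. Suppose that each $u_n$ is $L$-Lipschitz, where $L\ge1$, and that $\mathcal G_n(u_n)\ge W_1(\mu_n,\nu)-\delta$. Then for every $n\ge0$,*

$$W_1(\mu_n,\nu)\le C\Big(L^2Re^{-cn\eta/R}+d\varepsilon\Lambda+\frac{L^3R}{r}\Big(\delta+\eta+\frac{mR^2}{\lambda}\Big)+Re^{-\varepsilon^2/2r^2}\Big).$$

Since $\sup\mathcal G_n\ge W_1(\mu_n,\nu)$, every $\delta$-maximizer meets the condition on the value. For fixed $L$, the guarantee of Corollary 1 at accuracy $\alpha$ therefore holds with $\lambda=\tilde O(mdR^3/\alpha^2)$.

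## 6. Discussion and conclusion

### 6.1. Limitations

Our results reduce generation to the training of critics, but they do not show that this training is easy. A small gap against all Lipschitz functions is a strong requirement in high dimension. When $\nu$ is a finite training set, convergence to $\nu$ also says nothing about generalization.

Our steps are much shorter than those used in [22], and we prove nothing about (2) with exact potentials and no noise. The constants are not optimized, and we report no experiments.

Theorem 3 concerns Algorithm 1 in the stated range of parameters, not every possible use of critics. Two exponents remain open. Up to logarithms, the optimal number of critics lies between $dR/\alpha$ and $dR^2/\alpha^2$, and the optimal tolerance for $r=0$ lies between $\alpha^3/(dR^2)$ and $\alpha^2/(dR)$.

### 6.2. Conclusion

With a small amount of noise, nearly optimal values of the WGAN objective are enough to generate any compactly supported distribution in polynomially many steps. The guarantee holds at every iteration, survives overshooting, and extends to the gradient penalty objective on finite data sets.

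## References

[1] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

[2] M. Arbel, A. Korba, A. Salim and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

[3] M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

[4] M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

[7] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.

[8] L. Chizat, M. Colombo and X. Fernández-Real. Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions. arXiv:2507.12385.

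[9] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.

[10] A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. arXiv:1802.09188.

[11] J.-Y. Franceschi et al. Unifying GANs and score-based diffusion as generative particle models. arXiv:2305.16150.

[12] I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin and A. Courville. Improved training of Wasserstein GANs. *NeurIPS*, 2017.

[13] V. Hartmann and D. Schuhmacher. Semi-discrete optimal transport: a solution procedure for the unsquared Euclidean distance case. *Math. Methods Oper. Res.* 92, 2020.

[14] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

[15] Y.-J. Huang and Z. Malik. Generative modeling by minimizing the Wasserstein-2 loss. Preprint, 2024.

[16] Y.-J. Huang and Y. Zhang. GANs as gradient flows that converge. arXiv:2205.02910.

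[17] R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.

[18] R. Johnson and T. Zhang. Composite functional gradient learning of generative adversarial models. *ICML*, 2018.

[19] K. Lee, W. Xu, F. Fan and Z. Tu. Wasserstein introspective neural networks. *CVPR*, 2018.

[20] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.

[21] Z. Malik and Y.-J. Huang. A differential equation approach for Wasserstein GANs and beyond. arXiv:2405.16351.

[22] T. Milne, É. Bilocq and A. Nachman. Trust the Critics: generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099.

[23] T. Milne, É. Bilocq and A. Nachman. A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications. arXiv:2211.00820.

[24] T. Milne and A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. *COLT*, 2022.

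[25] A. Nitanda and T. Suzuki. Gradient layer: enhancing the convergence of adversarial training for generative models. *AISTATS*, 2018.

[26] A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

[27] F. Santambrogio. Absolute continuity and summability of transport densities: simpler proofs and new estimates. *Calc. Var. PDE* 36, 2009.

[28] C. K. Sønderby, J. Caballero, L. Theis, W. Shi and F. Huszár. Amortised MAP inference for image super-resolution. *ICLR*, 2017.

## Appendix A. Proofs of the mathematical results

Let $H(\rho)=\int\rho\log\rho$ and $\mathcal I(\rho)=\int|\nabla\log\rho|^2d\rho$. Write $\mathsf P_t\rho=\rho*\gamma_{\sqrt{2t}}$ for the heat flow, and let $Z$ be a standard Gaussian vector. We use three standard facts.

- **(F1)** [5, Theorems 5.5 and 5.6]. If $f$ is $r$-Lipschitz and $\mathbb Ef(Z)=0$, then $\mathbb Ee^{tf(Z)}\le e^{t^2r^2/2}$ for real $t$, and $\mathbb P(f(Z)>t)\le e^{-t^2/2r^2}$ for $t>0$.
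- **(F2)** [10, Lemma 5]. If $\pi,\rho\in\mathcal P_2$ and $H(\rho)<\infty$, then
$$W_2^2(\mathsf P_t\pi,\rho)\le W_2^2(\pi,\rho)+2t\big(H(\rho)-H(\mathsf P_t\pi)\big).$$
- **(F3)** [1, Chapter 11]. For $\rho\in\mathcal P_2$, the function $t\mapsto\mathcal I(\mathsf P_t\rho)$ is nonincreasing, $\frac d{dt}H(\mathsf P_t\rho)=-\mathcal I(\mathsf P_t\rho)$ for $t>0$, and $W_2(\mathsf P_t\rho,\rho)\le t\sqrt{\mathcal I(\rho)}$.

The function $V$ is convex, its gradient $\nabla V(y)=(y-\Pi y)/R$ is $1/R$-Lipschitz, and $S=(I+\eta\nabla V)^{-1}$. Since $V(y)\le2V(y')+|y-y'|^2/R$, we also have

$$K(\pi)\le2K(\rho)+W_2(\pi,\rho)+W_2^2(\pi,\rho)/R.\tag{6}$$

### A.1. Nearly stationary distributions

**Proof of Lemma 1.** Number the atoms of $\nu$ so that $u(y_1)\le u(y_2)\le\cdots$. Call an index $i$ *active* at $x$ if $u(x)-u(y_i)=|x-y_i|$. By Kantorovich duality, an optimal plan is concentrated on pairs $(x,y_i)$ with $i$ active at $x$. The set of points with an active index is therefore closed and of full $\tilde\mu$-measure, so it is all of $\mathbb R^d$.

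Let $\Theta(x)=y_i$, where $i$ is the smallest index active at $x$. This is a farthest active atom, which proves part 2. Part 1 holds because $u$ decreases at unit rate along $[x,\Theta(x)]$.

For part 3, suppose that $\Theta(x)=y_i$ and $x'\in[x,y_i]$. Then $i$ is active at $x'$. If $k$ is active at $x'$, then

$$u(x)-u(y_k)=|x-x'|+|x'-y_k|\ge|x-y_k|,$$

so $k$ is active at $x$. Hence $\Theta(x')=y_i$. Thus, for $0<t<1$, the map $x\mapsto(1-t)x+t\Theta(x)$ sends each cell $\Theta^{-1}(y_i)$ into itself by a homothety of ratio $1-t$. For nonnegative $f\in C_c^1$ it follows that

$$\int f\big((1-t)x+t\Theta(x)\big)\,dx\le(1-t)^{-d}\int f\,dx.$$

Differentiating at $t=0$ gives $\int(\Theta-x)\cdot\nabla f\le d\int f=-\int x\cdot\nabla f$. Since $\Theta$ is bounded, the conclusion extends to $W^{1,1}$ by density. ∎

**Proof of Proposition 1.** Apply Lemma 1 to $\rho*\gamma_r$. Let $Y\sim\rho$ be independent of $Z$, and set

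$$X=Y+rZ,\qquad \ell=|Y-\Theta(X)|,\qquad \omega=e^{(\bar u(Y)-u(X))/\varepsilon}.$$

By Jensen's inequality, (F1) and $r\le\varepsilon$,

$$1\le\mathbb E[\omega\mid Y]\le2,\qquad\mathbb E\omega^2\le e^2,\qquad\mathbb P(\omega<1/e)\le e^{-\varepsilon^2/2r^2}.\tag{7}$$

We test (4) with $b(y)=\mathbb E[\omega\,(Y-\Theta(X))\mid Y=y]$. The purpose of the weight $\omega$ is to convert $\nabla\bar u$ into $\nabla u$. Explicitly,

$$b(y)=e^{\bar u(y)/\varepsilon}\int(y-\Theta(x))f_y(x)\,dx,\qquad f_y(x)=e^{-u(x)/\varepsilon}\gamma_r(x-y).$$

This field is smooth. Because $|\bar u(y)-u(x)|\le|x-y|+r\sqrt d$, both $b$ and its derivative grow at most linearly. As $\rho\in\mathcal P_2$, a cutoff argument shows that (4) holds for $b$.

Using $\nabla_yf_y=-\nabla_xf_y-\varepsilon^{-1}f_y\nabla u$, we compute

$$b\cdot\nabla\bar u-\varepsilon\operatorname{div}b=e^{\bar u/\varepsilon}\int\big[(y-\Theta)\cdot\nabla u-d\varepsilon\big]f_y\,dx+\varepsilon e^{\bar u/\varepsilon}\int(y-\Theta)\cdot\nabla_xf_y\,dx.$$

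The last integral is nonnegative, by part 3 of Lemma 1 and $\int\nabla_xf_y\,dx=0$. Part 1 gives

$$(Y-\Theta(X))\cdot\nabla u(X)\ge|X-\Theta(X)|-r|Z|\ge\ell-2r|Z|.$$

Since $V$ is convex and vanishes on $\Omega$, we also have $(Y-\Theta(X))\cdot\nabla V(Y)\ge V(Y)$. Put $A=\mathbb E[\omega(\ell+V(Y))]$, which is finite. By (7), the left side of (4) is at least

$$A-2r\,\mathbb E[\omega|Z|]-d\varepsilon\,\mathbb E\omega\ \ge\ A-8d\varepsilon.$$

Next, $s(Y)\le\ell\le s(Y)+R$, which implies $\ell^2\le2R\ell+s(Y)^2=2R(\ell+V(Y))$. The conditional Cauchy–Schwarz inequality then gives $\|b\|^2_{L^2(\rho)}\le2\,\mathbb E[\omega\ell^2]\le4RA$. Thus (4) yields $A-8d\varepsilon\le2\sqrt{RJA}\le A/2+2RJ$, that is,

$$A\le4RJ+16d\varepsilon.$$

It remains to remove the weight. By (7), $\mathbb E[(s+V)(Y)]\le\mathbb E[\omega\,(s+V)(Y)]$. Since $0\le\ell-s(Y)\le R$, (7) also gives

$$\mathbb E[\ell-s(Y)]\le e\,\mathbb E[\omega(\ell-s(Y))]+Re^{-\varepsilon^2/2r^2}.$$

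Adding these bounds, $\mathbb E[\ell+V(Y)]\le eA+Re^{-\varepsilon^2/2r^2}$. Finally, part 2 of Lemma 1 gives $W_1(\rho,\nu)\le\mathbb E\ell+2r\sqrt d$, and the claim follows. ∎

### A.2. A general convergence estimate

We now consider any square-integrable process of the form

$$Y_{n+1}=S(Y_n-\eta g_n)+\sqrt{2\varepsilon\eta}\,Z_n,\tag{8}$$

where $g_n$ is a square-integrable random vector and the standard Gaussian $Z_n$ is independent of $(Y_n,g_n)$. Let $\pi_n$ be the law of $Y_n$. We assume from now on that $\eta\le\varepsilon\le R/d$.

**Lemma 2.** *Suppose that $|g_n|\le L$ for all $n$, where $L\ge1$, and that $\mathbb Es(Y_0)^2\le5L^2R^2$. Then for all $n$,*

$$\mathbb Es(Y_n)^2\le5L^2R^2,\qquad K(\pi_n)\le6L^2R,\qquad\|S(Y_n-\eta g_n)-Y_n\|_{L^2}\le4L\eta.$$

*Proof.* Let $a=\eta/(R+\eta)$. Then $s(S(y))=(1-a)s(y)$, so

$$s(S(Y_n-\eta g_n))\le(1-a)s(Y_n)+aLR.$$

The noise raises the mean of $s^2=2RV$ by at most $2d\varepsilon\eta\le4aR^2$. By convexity of the square, $\mathbb Es(Y_{n+1})^2\le(1-a)\mathbb Es(Y_n)^2+5aL^2R^2$, which proves the first bound. The others follow from $W_1(\pi_n,\nu)\le R+\mathbb Es(Y_n)$ and $|S(y)-y|=a\,s(y)$. ∎

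Let $\mathcal Z=\int e^{-V/\varepsilon}dy$, and define

$$\mathcal E(\rho)=\int V\,d\rho+\varepsilon H(\rho)+\varepsilon\log\mathcal Z.$$

This is $\varepsilon$ times the relative entropy of $\rho$ with respect to $e^{-V/\varepsilon}/\mathcal Z$, so $\mathcal E\ge0$.

**Lemma 3.** *Every $\rho\in\mathcal P_2$ satisfies $\mathcal E(\rho)\ge\frac12\int V\,d\rho-d\varepsilon$. For $n\ge1$, we have $\mathcal E(\pi_n)\le\int V\,d\pi_n+d\varepsilon\Lambda$.*

*Proof.* Translate so that $0\in\Omega$. Convexity gives $V(2y)\ge2V(y)$, so $\int e^{-V/2\varepsilon}\le2^d\mathcal Z$. The first claim follows because the relative entropy of $\rho$ with respect to the normalization of $e^{-V/2\varepsilon}$ is nonnegative.

For the second claim, $s(y)^2\ge|y|^2/2-R^2$ and $\varepsilon\le R/d$ give $V/\varepsilon\ge d|y|^2/(4R^2)-d/2$. Hence $\mathcal Z\le(4\pi eR^2/d)^{d/2}$. As $\pi_n$ is a mixture of Gaussians of variance $2\varepsilon\eta$, we have $H(\pi_n)\le-\frac d2\log(4\pi e\varepsilon\eta)$. Therefore

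$$H(\pi_n)+\log\mathcal Z\le\frac d2\log\frac{R^2}{d\varepsilon\eta}\le d\Lambda.\qquad∎$$

All of our upper bounds come from the next estimate.

**Proposition 2.** *Let $0<\eta\le r\le\varepsilon\le R/d$, and let $(Y_n)$ satisfy (8). Given any 1-Lipschitz functions $w_n$, set*

$$\delta_n=\operatorname{gap}(w_n;\pi_n*\gamma_r),\qquad\beta_n=\big\|\mathbb E[g_n\mid Y_n]-\nabla\bar w_n(Y_n)\big\|_{L^2},$$

$$e_n=\frac{\delta_n+\eta(1+\mathbb E|g_n|^2)}{r}+\beta_n^2,\qquad q=1-\frac{\eta}{544R}.$$

*Then for $n\ge k\ge1$,*

$$K(\pi_n)\le C\Big(q^{n-k}K(\pi_k)+d\varepsilon\Lambda+Re^{-\varepsilon^2/2r^2}+\eta\sum_{j=k}^{n-1}q^{n-1-j}e_j\Big).\tag{9}$$

*Proof.* With the process and the functions $w_n$ held fixed, both sides of (9) are continuous in $\nu$ with respect to $W_1$. We may therefore assume that $\nu$ has finite support in $\Omega$. Put $\tau=r/2$ and

$$G(\rho)=W_1(\rho*\gamma_r,\nu),\qquad F=G+\mathcal E,\qquad\Phi(\pi)=\min_{\rho\in\mathcal P_2}\Big\{F(\rho)+\frac{W_2^2(\pi,\rho)}{2\tau}\Big\}.$$

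Note that $|G(\rho)-W_1(\rho,\nu)|\le r\sqrt d\le d\varepsilon$. The minimum exists because a minimizing sequence has bounded second moments, hence a subsequence converging in $W_1$, and all the terms are lower semicontinuous. Our Lyapunov function is

$$\mathcal L_n=\Phi(\pi_n)+\frac\eta\tau\,\mathcal E(\pi_n),\qquad n\ge1.$$

Fix $n\ge1$. Let $\rho$ attain $\Phi(\pi_n)$, and write $D=W_2(\pi_n,\rho)$ and $J=D^2/\tau^2$.

*Step 1: Proposition 1 applies to $\rho$.* The 1-Lipschitz functions vanishing at the origin form a convex set that is compact under locally uniform convergence. For such $u$, and for $\rho'\in\mathcal P_2$ with $\mathcal E(\rho')<\infty$, let

$$\Psi(u,\rho')=\int\bar u\,d\rho'-\int u\,d\nu+\mathcal E(\rho')+\frac{W_2^2(\pi_n,\rho')}{2\tau}.$$

This is continuous and affine in $u$, and convex under mixtures in $\rho'$. Fan's minimax theorem [20], which needs compactness in only one variable, gives

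$$\max_u\inf_{\rho'}\Psi=\inf_{\rho'}\max_u\Psi=\Phi(\pi_n).$$

For a maximizing $u$, we get $\Phi(\pi_n)\le\Psi(u,\rho)\le\max_{u'}\Psi(u',\rho)=\Phi(\pi_n)$. Thus $u$ is a Kantorovich potential for $(\rho*\gamma_r,\nu)$, and $\rho$ minimizes $\Psi(u,\cdot)$.

For $b\in C_c^\infty$ and small $t>0$, compare $\rho$ with $\rho_t=(I-tb)_\#\rho$. We have

$$H(\rho_t)=H(\rho)-\int\log\det(I-t\nabla b)\,d\rho,\qquad W_2(\pi_n,\rho_t)\le D+t\|b\|_{L^2(\rho)}.$$

Dividing $\Psi(u,\rho_t)-\Psi(u,\rho)\ge0$ by $t$ and letting $t\downarrow0$ gives (4) with our $J$.

*Step 2: comparison of $\mathcal L_n$, $K(\pi_n)$ and $J$.* Since $\tau\le R/2$, (6) gives

$$K(\pi_n)\le2K(\rho)+\tau/2+\tau J.\tag{10}$$

By Lemma 3, $F(\rho)\ge K(\rho)/2-2d\varepsilon$. Since $\mathcal L_n\ge F(\rho)+\tau J/2$, this and (10) prove the first inequality below. The second follows from $\mathcal L_n\le G(\pi_n)+3\mathcal E(\pi_n)$ and Lemma 3:

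$$K(\pi_n)\le4\mathcal L_n+9d\varepsilon,\qquad\mathcal L_n\le3K(\pi_n)+4d\varepsilon\Lambda.\tag{11}$$

Combining the second inequality with (10) and Proposition 1, we obtain

$$\mathcal L_n\le68RJ+B,\qquad B:=281\,d\varepsilon\Lambda+6Re^{-\varepsilon^2/2r^2}.\tag{12}$$

*Step 3: one iteration.* Choose $Y^*\sim\rho$, optimally coupled to $Y_n$ for $W_2$ and conditionally independent of $g_n$ given $Y_n$. For every unit vector $v$,

$$|v^{\mathsf T}\nabla^2\bar w_n(y)\,v|=\frac1r\big|\mathbb E[(v\cdot\nabla w_n(y+rZ))(v\cdot Z)]\big|\le\frac1r.$$

Taylor's formula, (1) and the definition of $\delta_n$ therefore give

$$\begin{aligned}\mathbb E[g_n\cdot(Y^*-Y_n)]&\le\int\bar w_n\,d(\rho-\pi_n)+\frac{D^2}{2r}+\beta_nD\\&\le G(\rho)-G(\pi_n)+\delta_n+\frac{D^2}{4\tau}+\beta_nD.\end{aligned}\tag{13}$$

Let $P=S(Y_n-\eta g_n)$, so that $Y_n-\eta g_n=P+\eta\nabla V(P)$. By convexity of $V$,

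$$\tfrac12|P-Y^*|^2\le\tfrac12|Y_n-\eta g_n-Y^*|^2+\eta\big(V(Y^*)-V(P)\big).$$

Since $\nabla V$ is $1/R$-Lipschitz, $\int V\,d\pi_{n+1}\le\mathbb EV(P)+d\varepsilon\eta/R\le\mathbb EV(P)+\eta$. Now apply (F2) to the law of $P$ with $t=\varepsilon\eta$, expand the square above, and use (13). The result is

$$\tfrac12W_2^2(\pi_{n+1},\rho)\le\tfrac12D^2+\eta\Big[F(\rho)-G(\pi_n)-\mathcal E(\pi_{n+1})+\frac{D^2}{4\tau}+\beta_nD+\delta_n+\eta\big(1+\mathbb E|g_n|^2\big)\Big].$$

By the choice of $\rho$, we have $F(\rho)-G(\pi_n)\le\mathcal E(\pi_n)-D^2/(2\tau)$. Using $\rho$ as a competitor for $\Phi(\pi_{n+1})$, and the bound $\beta_n\sqrt J\le J/8+2\beta_n^2$, we conclude that

$$\mathcal L_{n+1}\le\mathcal L_n-\frac\eta8J+2\eta e_n.\tag{14}$$

*Step 4: iteration.* By (12) and (14), $\mathcal L_{n+1}-B\le q(\mathcal L_n-B)+2\eta e_n$. Iterating from $k$ to $n$ and applying (11) at both ends proves (9). ∎

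### A.3. Convergence of noisy TTC

**Proof of Theorem 1.** Apply Proposition 2 with $w_n=u_n$ and $g_n=\nabla u_n(X_n)$. Then $\pi_n*\gamma_r=\mu_n$ and $\beta_n=0$, so $e_n\le(\delta+2\eta)/r$. By Lemma 2, $W_2(\pi_1,\pi_0)\le4\eta+\sqrt{2d\varepsilon\eta}\le6d\varepsilon$. Hence (6) gives $K(\pi_1)\le2K(\mu)+42d\varepsilon$. Since $\eta\sum_{j\ge0}q^j=544R$, we obtain, for all $n\ge0$,

$$K(\pi_n)\le C\Big(e^{-cn\eta/R}K(\mu)+d\varepsilon\Lambda+R\,\frac{\delta+\eta}r+Re^{-\varepsilon^2/2r^2}\Big).\tag{15}$$

Now use $K(\mu)\le6R$ and $W_1(\mu_n,\nu)\le K(\pi_n)+d\varepsilon$. ∎

**Proof of Corollary 1.** The chosen parameters satisfy $\Lambda\le C\Gamma$, $\eta/r=\alpha/R$ and $Re^{-\varepsilon^2/2r^2}=Re^{-\Gamma}\le\alpha$. So the last three terms of (15) are at most $C\alpha$. The same holds for the first term once $n\ge CR\Gamma/\eta$, which proves the first assertion.

For the second, the moment bound of Lemma 2 is preserved from one stage to the next. The stage with $\alpha=2^{-k}R$ starts from a law with $K\le C\alpha$, by the bound just proved for the preceding stage. By (15), $W_1(\mu_n,\nu)\le C\alpha$ throughout the stage. Every $n\ge1$ in this stage satisfies $n\le Cd\,4^k\Gamma^{5/2}$ and $\Gamma\le C\log(edn)$. Solving for $2^{-k}$ gives the claim. ∎

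**Proof of Theorem 2.** Here $X_{n+1}=P_n+\sqrt{2\varepsilon\eta}\,Z_n$, where $P_n=S(X_n-\eta\nabla u_n(X_n))$. We introduce instance noise in the analysis only. In this proof, let

$$r=\sqrt{\varepsilon(\delta+\eta)}\in[\eta,\varepsilon],\qquad Y_n=X_n+rZ,$$

where a single Gaussian $Z$ is independent of the whole chain. Since $S^{-1}=I+\eta\nabla V$, the process $(Y_n)$ satisfies (8) with

$$g_n=\nabla u_n(X_n)+\big[\nabla V(P_n)-\nabla V(P_n+rZ)\big].$$

The bracket has $L^2$ norm at most $r\sqrt d/R\le r/\varepsilon\le1$.

We apply Proposition 2 with $w_n=u_n$. Write $\mathcal I_n=\mathcal I(\mu_n)$, which is finite for $n\ge1$. As $\pi_n*\gamma_r=\mathsf P_{r^2}\mu_n$, (F3) gives

$$\delta_n\le\delta+2W_1(\mathsf P_{r^2}\mu_n,\mu_n)\le\delta+2r^2\sqrt{\mathcal I_n}.$$

Both $\mathbb E[\nabla u_n(X_n)\mid Y_n=y]$ and $\nabla\bar u_n(y)$ are averages of $z\mapsto\nabla u_n(y-rz)$. The first uses the conditional law of $Z$, and the second uses $\gamma_1$. By Pinsker's inequality, their mean squared difference is at most twice the mutual information of $Z$ and $Y_n$. That information equals $H(\mu_n)-H(\mathsf P_{r^2/2}\mu_n)$, which is at most $r^2\mathcal I_n/2$ by (F3). Hence $\beta_n\le r\sqrt{\mathcal I_n}+r/\varepsilon$, and

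$$e_n\le\frac{8r}\varepsilon\,(1+\varepsilon^2\mathcal I_n).\tag{16}$$

It remains to bound $\mathcal I_n$ on average. Let $n\ge1$, and let $\mu_n'$ be the law of $P_n$ after heat flow for time $\varepsilon\eta/2$. Lemma 2 gives $\|P_n-X_n\|_{L^2}\le4\eta$, so (F2) with $\rho=\mu_n$ yields $H(\mu_n')\le H(\mu_n)+16\eta/\varepsilon$. By (F3), $H(\mu_{n+1})\le H(\mu_n')-\varepsilon\eta\,\mathcal I_{n+1}/2$. Therefore

$$\eta\varepsilon^2\mathcal I_{n+1}\le2\varepsilon\big(H(\mu_n)-H(\mu_{n+1})\big)+32\eta.$$

By Lemmas 2 and 3 applied to $(X_n)$, and by $\mathcal E\ge0$, the numbers $\varepsilon H(\mu_n)+\varepsilon\log\mathcal Z$ lie in $[-3R,d\varepsilon\Lambda]$. The weights $q^{n-1-j}$ increase with $j$ and are at most 1. Summation by parts thus gives

$$\eta\sum_{j=2}^{n-1}q^{n-1-j}(1+\varepsilon^2\mathcal I_j)\le C(R+d\varepsilon\Lambda).$$

Insert this and (16) into (9) with $k=2$. We have $K(\pi_2)\le CR$ by Lemma 2 and (6). We also have $e^{-\varepsilon^2/2r^2}\le r/\varepsilon$ and $W_1(\mu_n,\nu)\le K(\pi_n)+d\varepsilon$. Since $r/\varepsilon=\sqrt{(\delta+\eta)/\varepsilon}$, the theorem follows for $n\ge2$. For $n<2$ it follows from Lemma 2. ∎

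### A.4. The lower bound

**Proof of Theorem 3.** Write $\sigma=\sqrt{2\varepsilon\eta}$, and fix $x_0$ with $|x_0|=R/2$. For this target, $W_1(\mu_n,\nu)=\mathbb E|X_n|$, and $|x|$ is always a Kantorovich potential.

*Step 1: the temperature must be low.* Start at $x_0$ and use the critic $|x|$ at every step. By Jensen's inequality and Lemma 2, for $1\le k\le N$,

$$\alpha\ge\mathbb E|Y_N|\ge\mathbb E\Big|Y_{N-k}+\sigma\sum_{j=N-k}^{N-1}Z_j\Big|-4k\eta.$$

Taking $k=N$ gives $\alpha\ge R/2-4N\eta$. We may assume $\alpha\le R/4$, so $N\eta\ge R/16$. We can therefore choose $k\le N$ with $d\varepsilon/200\le k\eta\le d\varepsilon/100$. The Gaussian sum is symmetric and independent of $Y_{N-k}$, and $\mathbb E|Z|\ge\sqrt{d/2}$. Hence

$$\alpha\ge\sqrt{d\varepsilon k\eta}-4k\eta\ge d\varepsilon/33.\tag{17}$$

In particular, $N\ge R/(16\eta)\ge200R/(16\varepsilon)\ge dR/(3\alpha)$.

*Step 2: a well with a small gap.* Let $C_0\ge1$ be the absolute constant fixed in Step 3, and set

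$$a=R/4,\qquad p=16\alpha/R,\qquad h=2C_0^2\varepsilon M.$$

Let the source give mass $p$ to $x_0$ and mass $1-p$ to the origin. At every step, use the 1-Lipschitz critic

$$u(x)=|x|-2\min\{(|x|-a)_+,5h\}.$$

Its gap at step $n$ is at most $10h\,\mathbb P(|X_n|>a)$. We claim that, for either starting point, with probability at least $1-p/2$ all of $X_0,\dots,X_N$ lie on the same side of the sphere $|x|=a$ as $Y_0$.

Given the claim, the gaps up to step $N$ are at most $15hp$, while $W_1(\mu_N,\nu)\ge ap/2=2\alpha$. The hypothesis therefore forces $\delta<15hp$. By (17), this is at most $CM\alpha^2/(dR)$.

*Step 3: proof of the claim.* Write $\hat y=y/|y|$, taking any fixed unit vector when $y=0$. Let $P_n=S(Y_n-\eta\nabla u(X_n))$ and $\xi_n=\hat P_n\cdot Z_n$. The $\xi_n$ are independent standard normal variables, and each $\hat Y_n\cdot Z_n'$ is standard normal. Consider the events

$$|Z_n|^2,\ |Z_n'|^2\le C_0(d+M),\qquad|\hat Y_n\cdot Z_n'|\le C_0\sqrt M,\qquad\Big|\sum_{i=j}^{n-1}\xi_i\Big|\le C_0\sqrt{(n-j)M},$$

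for $0\le j\le n\le N$. By (F1) and a union bound, we can choose $C_0$ so that they all hold with probability at least $1-\alpha/R\ge1-p/2$. We work on this event.

By (17), $\kappa:=\varepsilon(d+M)/R\le66\alpha M/R$. So $\kappa$ is as small as we wish if the constant $c$ in the theorem is small. In particular, $5h$, $\eta$, $r|Z_n'|$ and $\sigma|Z_n|$ are all at most $R/100$. If $S$ moves a point, the result is still outside $\Omega$. Consequently, $Y_n$ can enter or cross the shell $\big||y|-a\big|<4h$ only by a step from the annulus $\mathcal A=\{3R/16\le|y|\le5R/16\}$.

For $|y|\ge R/8$ and any $v$, we have $0\le|y+v|-|y|-\hat y\cdot v\le4|v|^2/R$. Hence, when $Y_n\in\mathcal A$ and $\kappa$ is small,

$$\big||X_n|-|Y_n|\big|\le h,\qquad\hat X_n\cdot\hat Y_n\ge\tfrac34,\qquad\big||Y_{n+1}|-|Y_n|\big|\le h,$$

$$|Y_{n+1}|-|Y_n|=-\eta\,\hat Y_n\cdot\nabla u(X_n)+\sigma\xi_n+\theta_n,\qquad|\theta_n|\le C\kappa\eta\le\eta/4.$$

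Put $\Delta_n=\big||Y_n|-a\big|$, and suppose that $h<\Delta_n<4h$. Then $\nabla u(X_n)=\hat X_n$ if $Y_n$ is inside the sphere, and $\nabla u(X_n)=-\hat X_n$ if it is outside. In both cases $Y_{n+1}$ stays on the same side, and

$$\Delta_{n+1}-\Delta_n\ge\eta/2\pm\sigma\xi_n,$$

with a sign that depends only on the side. Over any $k$ consecutive steps of this kind, the total change in $\Delta$ is at least

$$k\eta/2-C_0\sqrt{2\varepsilon\eta kM}\ \ge\ -C_0^2\varepsilon M=-h/2.$$

Whenever $\Delta_n$ drops below $4h$, it lands at $3h$ or above. It therefore never falls below $5h/2$. So neither $Y_n$ nor $X_n$ crosses the sphere, which proves the claim. ∎

### A.5. The gradient penalty

**Proof of Theorem 4.** Fix $n$, and let $y_1,\dots,y_m$ be the data. We compare $u_n$ with the 1-Lipschitz function

$$w_n(x)=\min_i\big(u_n(y_i)+|x-y_i|\big).$$

Let $f=u_n-w_n$. Integrating along segments gives, for almost every $x$,

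$$f_+(x)\le(s(x)+R)\max_i\int_0^1\big(|\nabla u_n((1-t)x+ty_i)|-1\big)_+dt.$$

By Lemma 2, $\|s(X_n)+R\|_{L^2}\le5LR$. Bounding the square of the maximum by the sum of squares and applying Cauchy–Schwarz, we get

$$\int f_+\,d\mu_n\le5LR\sqrt{m\operatorname{pen}_n(u_n)}.$$

Since $f(y_i)\ge0$, the hypothesis on $\mathcal G_n$ gives

$$\operatorname{gap}(w_n;\mu_n)\le\delta+\int f\,d\mu_n-\lambda\operatorname{pen}_n(u_n).$$

Writing $f=2f_+-|f|$ and maximizing over the value of the penalty, we conclude that

$$\operatorname{gap}(w_n;\mu_n)+\int|f|\,d\mu_n\le\delta+\frac{25L^2mR^2}{\lambda}.\tag{18}$$

Instance noise turns this bound on the values of $f$ into a bound on its mean gradient. Fix $y$ and a unit vector $v$, and let $T=v\cdot Z$. The function

$$\varphi(t)=\mathbb E[f(y+rZ)\mid T=t]-\bar f(y)$$

is $2Lr$-Lipschitz and has mean zero, so $|\varphi(t)|\le2Lr(|t|+\mathbb E|T|)$. Gaussian integration by parts and Cauchy–Schwarz give

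$$r^2\big(v\cdot\nabla\bar f(y)\big)^2=\big(\mathbb E[T\varphi(T)]\big)^2\le\mathbb E|\varphi(T)|\cdot\mathbb E\big[T^2|\varphi(T)|\big]\le10Lr\,\mathbb E|f(y+rZ)|.$$

Now apply Proposition 2 with these $w_n$ and with $g_n=\nabla u_n(X_n)$. We have

$$\beta_n^2=\int|\nabla\bar f|^2\,d\pi_n\le\frac{10L}r\int|f|\,d\mu_n.$$

By (18), $e_n\le CL^3(\delta+\eta+mR^2/\lambda)/r$. Lemma 2 bounds $K(\pi_0)$ and $K(\pi_1)$ by $6L^2R$, and $W_1(\mu_n,\nu)\le K(\pi_n)+d\varepsilon$. The theorem now follows from (9) with $k=1$. ∎
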